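# The Limits of Modal Integrity Constraints in Graph Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Endriss and Grandi gave sufficient conditions for a modal formula to remain true, at a world or throughout a model, when several accessibility relations are aggregated. We determine how far these conditions can be extended. At both levels, and for sufficiently many worlds, a formula is preserved by an Arrovian rule that is not dictatorial on nonreflexive edges if and only if it is equivalent to a formula in one of three explicit fragments. For every formula, we also identify the neutral Arrovian rules that preserve it on all finite sets of worlds. We then replace independence by a much weaker axiom, which lets the decision at a world depend on everything reachable from it. For serial frames and truth at a world, we show that three simple rules are universal: if none of them always preserves a formula, then, for sufficiently many worlds, no anonymous, unanimous, and grounded rule satisfying the weaker axiom preserves it.

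## 1 Introduction

Suppose several agents agree on what is true in each of a number of possible worlds, but disagree on which worlds are accessible from which. They might be reporting their beliefs, the transitions of a system, or the attacks in a debate. If a modal formula holds according to every agent, we would like it to hold after their reports have been merged. For which formulas can this be guaranteed?

Endriss and Grandi (2016) raised this question in their study of graph aggregation, where they introduced collective rationality at the level of *worlds* and of *models*. They showed that $\Box$-formulas are preserved by rules whose output is always contained in one of the inputs, and $\Diamond$-formulas by rules whose output always contains one of the inputs. Rules that always copy an input preserve all formulas. They also gave three formulas that the intersection rule fails to preserve. This leaves open whether better rules could preserve other formulas.

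We prove three results that delimit what is possible.

- The *Modal Dictatorship Theorem* concerns Arrovian rules, which are unanimous, grounded, and decide each edge independently. On large sets of worlds, a formula escapes dictatorship on nonreflexive edges exactly when it is equivalent to a $\Box$-formula, to a formula of depth at most one, or to what we call a $\cup$-formula.
- For each formula, we list the neutral Arrovian rules that preserve it on all finite sets of worlds. In particular, the majority rule and the nondictatorial oligarchies preserve nothing beyond $\Box$-formulas.
- The *Three-Rule Theorem* drops edge-by-edge independence. It applies to serial frames, at the level of worlds, and to anonymous, unanimous, and grounded rules that may inspect the whole profile reachable from a world before choosing its successors. On large sets of worlds, such rules preserve only what one of three elementary rules preserves, and never leave the same three fragments. Even $\Diamond\Box p$ cannot be preserved.

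The closest earlier work concerns propositional constraints. Dokow and Holzman (2010) characterise the sets of bit vectors that force dictatorship, and Kirousis et al. (2016) treat nonbinary issues. Grandi and Endriss (2013) and Díaz et al. (2019) relate aggregation to propositional syntax. A modal formula defines a different feasible set for every set of worlds and every valuation, and the known dictatorship criteria do not say which formulas lead to an impossibility. They also require issue-by-issue independence. Chen and Endriss (2019) settle the preservation of several specific properties of argumentation frameworks. Nagai and Ono (2026) aggregate modal judgments over a fixed frame, whereas here the frame itself is aggregated. Our characterisation of $\Box$-formulas is a variant of a theorem of de Rijke (1993, Theorem 6.6.5), whose finite version is discussed by van Benthem et al. (2026). We also borrow the ultrafilter method (Kirman and Sondermann, 1972) and the use of minimal inconsistent sets (Nakamura, 1979; Nehring and Puppe, 2007).

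Section 2 introduces the fragments and characterises them by closure properties. Section 3 treats Arrovian rules, Section 4 treats the weaker independence axiom, and Section 5 concludes.

## 2 Graph Aggregation under Modal Constraints

We first recall the framework and some standard modal tools. We then match fragments of the modal language with operations on graphs.

### 2.1 Basic Notation and Terminology

All sets of worlds are finite. A *graph* on $V$ is a set $E\subseteq V\times V$, and $E(x)$ is the set of successors of $x$. The graph is *serial* if no $E(x)$ is empty. Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. A *rule* $F$ on $V$ maps each profile $\mathbf E=(E_1,\dots,E_n)$ of graphs to a graph. It does not see the valuation.

A rule is *unanimous* if $F(\mathbf E)\supseteq\bigcap_iE_i$ and *grounded* if $F(\mathbf E)\subseteq\bigcup_iE_i$. It is *anonymous* if permuting the agents never changes its output. It is *independent of irrelevant edges* (IIE) if every edge $e$ has a family $\mathcal W_e$ of *winning coalitions* such that
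$$e\in F(\mathbf E)\iff\{i: e\in E_i\}\in\mathcal W_e.$$
A unanimous, grounded, and IIE rule is *Arrovian*. Such a rule is *neutral* if all the $\mathcal W_e$ coincide. A rule is *NR-dictatorial* if it always agrees with one fixed agent on all nonreflexive edges.

Fix a finite nonempty set $\Phi$ of variables. The *colour* $c(x)$ of a world is the set of variables true there. We also write $c(x)$ for the conjunction of literals describing it.

A *setting* at the level of models is a coloured set $V$. In such a setting, a graph is *admissible* for $\varphi$ if it makes $\varphi$ true everywhere. A setting at the level of worlds also specifies a world $r$, and a graph is admissible if it makes $\varphi$ true at $r$.

**Definition 1.** A rule on $V$ **preserves** $\varphi$ if, in every setting on $V$, it maps profiles of admissible graphs to admissible graphs.

Depending on the level, this is model or world collective rationality in the sense of Endriss and Grandi. Two formulas are *equivalent* if they have the same admissible graphs in all settings. Unless stated otherwise, everything in Sections 2 and 3 holds at either level, with preservation and equivalence read at that level.

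### 2.2 Background: Lifts, Types, and Simulations

The following notions are standard (Blackburn et al., 2001). Let $h:V'\to V$ be a colour-preserving surjection. A graph $E'$ on $V'$ is a *lift* of $E$ along $h$ if $h(E'(u))=E(h(u))$ for all $u$. Then $h$ is a bounded morphism, so $u$ and $h(u)$ satisfy the same formulas. Hence $E'$ is admissible if and only if $E$ is, where at the level of worlds we designate a preimage of $r$.

The *$0$-type* of a world is its colour. Its *$(k{+}1)$-type* is the pair consisting of its colour and the set of $k$-types of its successors. There are finitely many $k$-types, and the $k$-type determines the truth of all formulas of modal depth at most $k$. The *$k$-unravelling* of a world is the tree of walks of length at most $k$ starting there, each coloured like its endpoint.

For worlds in possibly different models, write $u\preceq_0x$ if they have the same colour. Write $u\preceq_{k+1}x$ if, in addition, every successor of $u$ is $\preceq_k$ some successor of $x$. The relation $\preceq_k$ depends only on $k$-types. If $u\preceq_kx$, there is a colour-preserving homomorphism from the $k$-unravelling of $u$ that sends the root to $x$.

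Define
$$\delta_0(x)=c(x),\qquad \delta_{k+1}(x)=c(x)\wedge\bigwedge_{y\in E(x)}\Diamond\delta_k(y),$$
$$\nu_0(x)=\neg c(x),\qquad \nu_{k+1}(x)=\neg c(x)\vee\Diamond\bigwedge_{y\in E(x)}\nu_k(y).$$
By induction, $\delta_k(x)$ is true at $u$ exactly when $x\preceq_ku$, and $\nu_k(x)$ is false at $u$ exactly when $u\preceq_kx$.

### 2.3 Fragments and Closure Properties

We identify formulas with their negation normal forms. A *$\Box$-formula* contains no $\Diamond$, and a *$\Diamond$-formula* contains no $\Box$. Thus $\delta_k(x)$ and $\nu_k(x)$ are $\Diamond$-formulas. If $u\preceq_kx$, then every $\Box$-formula of depth at most $k$ that is true at $x$ is true at $u$.

**Definition 2.** A **$\cup$-formula** is a conjunction of formulas of the forms $\alpha$ and $\alpha\vee\Box\beta$, where $\alpha$ and $\beta$ are $\Diamond$-formulas. It is **simple** if $\alpha$ and $\beta$ are propositional in every conjunct of the second form. A formula is **flat** if its depth is at most one.

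The $\cup$-formulas play the role that dual-Horn formulas play in propositional logic. We pair each fragment with an operation that produces a graph $D$ from graphs $E_1,\dots,E_m$.

| Fragment | Operation | Condition on $D$ |
|---|---|---|
| $\Box$-formulas | deletion | $D\subseteq E_1$ |
| $\cup$-formulas | union | $D=\bigcup_iE_i$ |
| simple $\cup$-formulas | enlargement | $E_1\subseteq D\subseteq\bigcup_iE_i$ |
| flat formulas | mixing | $D(x)\in\{E_1(x),E_2(x)\}$ for all $x$ |

A formula is *closed* under an operation if, in every setting, $D$ is admissible whenever all the $E_i$ are. It suffices to check $m=2$.

**Lemma 1 (Fragment Lemma).** *A formula $\varphi$ is closed under one of these operations if and only if it is equivalent to a formula of the corresponding fragment. That formula can be chosen no deeper than $\varphi$. The same holds if all graphs are required to be serial.*

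*Proof.* ($\Leftarrow$) Deleting edges preserves $\Box$-formulas, and adding edges preserves $\Diamond$-formulas.

Suppose $\alpha\vee\Box\beta$ holds at $x$ in every $E_i$. If $\alpha$ holds at $x$ in some $E_i$, it does so in the union. Otherwise, each successor of $x$ in the union satisfies $\beta$ in some $E_i$, and hence in the union. When $\alpha$ and $\beta$ are propositional, this argument applies to every subgraph of the union.

Finally, given the colouring, the truth of a flat formula at $x$ depends only on the successor set of $x$.

($\Rightarrow$) Let $\mathcal L$ be the fragment. We first prove a claim.

*Claim.* Let $k\ge1$, let $x$ be a world of a model $M$, and let $G$ be a set of worlds of a model $H$. Suppose that:

1. every $\mathcal L$-formula of depth at most $k$ that is false at $x$ is false somewhere in $G$; and
2. the $(k{-}1)$-type of every successor of $x$ occurs in $H$.

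Then there are graphs on a common coloured set with a world $r$, each a lift of $H$ along a map sending $r$ into $G$, from which the operation produces a graph $D$ in which $r$ has the $k$-type of $x$.

Choose a set $S$ of worlds of $H$ whose $(k{-}1)$-types are exactly those of the successors of $x$. Each graph below consists of $H$ and some new worlds. The worlds of $H$ keep their successors and are mapped to themselves. A new world is a *twin* of $w$ if it has the colour of $w$, has successor set $H(w)$, and is mapped to $w$.

*Deletion.* Apply (1) to $\neg\delta_k(x)$ to obtain $u\in G$ with $x\preceq_ku$. Let $Y$ be the $k$-unravelling of $x$, with root $r$, and let $g:Y\to H$ be a colour-preserving homomorphism with $g(r)=u$. Give each $t\in Y$ the successors $H(g(t))$ in addition to its children. This is a lift along $g$. Deleting the additional edges at all nodes of depth less than $k$ gives $D$.

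*Union.* If $x$ has no successors, apply (1) to $\nu_k(x)$. This gives a world in $G$ with the same colour and no successors, and we let $r$ be its twin.

Otherwise, for each $s\in S$, the formula $\nu_k(x)\vee\Box\nu_{k-1}(s)$ is false at $x$, and hence at some $u_s\in G$. Thus $u_s$ has the colour of $x$, each of its successors is $\preceq_{k-1}$ a member of $S$, and one of them is $\preceq_{k-1}s$. Let $Y_s$ be the $k$-unravelling of $u_s$, with endpoint map $\pi$. There is a colour-preserving homomorphism $g$ from the nonroot nodes of $Y_s$ to $H$ that sends the children of the root into $S$, and one of them to $s$.

Take two copies of every $Y_s$ and identify all the roots to form $r$. For each copy $Y$, define a graph $E_Y$ as follows:

- Nodes of $Y$ of depth less than $k$, including $r$, have their children in $Y$ as successors.
- Each node $t$ of $Y$ of depth $k$ is a twin of $\pi(t)$.
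- Each nonroot node $t$ of any other copy is a twin of $g(t)$.

This is a lift of $H$, along $\pi$ on $Y$ and along $g$ on the other copies.

Let $D=\bigcup_YE_Y$. In $D$, the successors of a node $t$ of depth $1\le j<k$ are its children and the worlds in $H(g(t))$. Downward induction from $j=k$ shows that every node $t$ of depth $j\ge1$ has the $(k{-}j)$-type of $g(t)$. As $g$ maps the children of $r$ onto $S$, the world $r$ has the required type.

*Enlargement.* Apply (1) to $\nu_k(x)$ to obtain $u\in G$ with $u\preceq_kx$. Let $Y$ be its $k$-unravelling, with root $r$. As before, let $g$ be a colour-preserving homomorphism on the nonroot nodes that sends the children of $r$ into $S$.

For each $s\in S$, apply (1) to $\neg c(x)\vee\Box\neg c(s)$. This gives $u_s\in G$ of colour $c(x)$ with a successor $w_s$ of colour $c(s)$. Add a new world $z_s$ of colour $c(s)$.

Let $E_1$ treat $Y$ as $E_Y$ did, and make every $z_s$ a twin of $s$. For each $s$, define a further lift in which:

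- $r$ is mapped to $u_s$ and has successors $H(u_s)\cup\{z_s\}$;
- $z_s$ is a twin of $w_s$, and every other $z_{s'}$ is a twin of $s'$;
- every nonroot $t\in Y$ is a twin of $g(t)$.

Enlarge $E_1$ by all edges $(r,z_s)$ and all edges from nonroot nodes $t\in Y$ to $H(g(t))$. Each $z_s$ retains the type of $s$, and the same induction as before shows that $r$ has the required type.

*Mixing.* A $1$-type is defined by a flat formula, so some $u\in G$ has the $1$-type of $x$. Let $Z$ be the set of pairs $(s,w)\in S\times H(u)$ with $c(s)=c(w)$. Both projections of $Z$ are onto. In $E_1$, let $r$ have successor set $Z$ and make each $(s,w)$ a twin of $w$. In $E_2$, make $r$ a twin of $u$ and each $(s,w)$ a twin of $s$. Both are lifts sending $r$ to $u$. Let $D$ follow $E_1$ at $r$ and $E_2$ elsewhere. This proves the claim.

Now let $\varphi$ be closed under the operation and have depth $d$. We may assume $d\ge1$. Let $\psi$ be the conjunction of all $\mathcal L$-formulas of depth at most $d$ that follow from $\varphi$ at the given level. Up to logical equivalence, this conjunction is finite. We show that $\varphi$ follows from $\psi$.

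At the level of worlds, suppose $\psi$ holds at $x$ in $M$. Let $H$ be the disjoint union of $M$ and of models realising all $d$-types that satisfy $\varphi$. Let $G$ be the set of worlds of $H$ satisfying $\varphi$. The claim applies with $k=d$. The lifts are admissible, so $D$ is admissible, and $\varphi$ holds at $x$.

At the level of models, suppose $\psi$ is globally true in $M$. Then $\varphi$ has a global model, as otherwise $\bot$ would be a conjunct of $\psi$. By taking a disjoint union, choose a global model $H$ of $\varphi$ realising every $d$-type that occurs in any such model. Let $G$ consist of all its worlds. Condition (1) holds for all $x\in M$ and $k\le d$.

We show by induction on $k\le d$ that every $k$-type of $M$ occurs in $H$. For $k=0$, apply (1) to $\neg c(x)$. For $k\ge1$, the claim realises the type in an admissible graph $D$, so it occurs in $H$. Taking $k=d$ shows that $\varphi$ is globally true in $M$.

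If $M$ and $H$ are serial, so are all the graphs constructed. This gives the serial version. ∎

## 3 Impossibility Results for Arrovian Rules

The intersection rule preserves $\Box$-formulas, and the union rule preserves $\cup$-formulas. Flat formulas are preserved if each world has its own dictator. In this section we show that, on large sets of worlds, no further formulas escape dictatorship.

### 3.1 Small Counterexamples and Disjunctions

Let $\ell$ be the number of subformulas of $\varphi$, and put $m_0=2^{3\ell+2}$.

**Lemma 2.** *If $\varphi$ is not closed under deletion, union, or mixing, then that operation has a counterexample consisting of irreflexive graphs on every $V$ with $|V|\ge m_0$.*

*Proof.* Take a counterexample $E_1,E_2,D$, ignoring variables that do not occur in $\varphi$. Identify worlds that agree on all subformulas in each of the three models. For mixing, also require agreement on a chosen index $i$ with $D(x)=E_i(x)$. Replace each graph by its image.

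The usual filtration induction shows that all subformulas keep their truth values. The images still stand in the relation required by the operation. We thus have a counterexample on a set $V_0$ of size at most $2^{3\ell+1}$.

Choose $h:V\to V_0$ with all fibres of size at least two, and colour $V$ accordingly. Replace each graph $E$ by
$$\{(u,v):u\ne v,\ (h(u),h(v))\in E\}.$$
This is an irreflexive lift, and the replacement respects all three operations. ∎

**Lemma 3 (Disjunction Lemma).** *Suppose $\varphi$ is not closed under deletion, $|V|\ge m_0+k$, and an Arrovian rule on $V$ preserves $\varphi$. Let $x,y_1,\dots,y_k$ be distinct worlds, and let $C_1\cup\dots\cup C_k=N$. Then $C_j\in\mathcal W_{(x,y_j)}$ for some $j$.*

*Proof.* Take an irreflexive counterexample on a set $V_0$ of size $m_0$, and delete its edges one at a time. We find an admissible $E$ and an edge $(a,b)\in E$, with $a\ne b$, such that $E'=E\setminus\{(a,b)\}$ is inadmissible.

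Choose a surjection $h:V\to V_0$ with $h^{-1}(a)=\{x\}$ and $h(y_j)=b$ for all $j$. The full preimage $B$ of $E'$ is a lift of $E'$, so it is inadmissible. Adding any nonempty set of the edges $(x,y_j)$ turns it into a lift of $E$.

Let agent $i$ report $B\cup\{(x,y_j):i\in C_j\}$. All reports are admissible. If no $C_j$ were winning for its edge, the output would be $B$. ∎

### 3.2 A Dictatorship Theorem for Modal Constraints

**Theorem 4 (Modal Dictatorship Theorem).** *Let $\varphi$ have $\ell$ subformulas, and let $n\ge2$ and $|V|\ge8^{\ell+1}$. Some Arrovian rule on $V$ that is not NR-dictatorial preserves $\varphi$ if and only if $\varphi$ is equivalent to a $\Box$-formula, a $\cup$-formula, or a flat formula.*

*Proof.* We have already named a suitable rule for each fragment. So suppose $\varphi$ is equivalent to a formula in none of them. By Lemma 1, it is not closed under any of deletion, union, and mixing. Let $F$ be an Arrovian rule preserving $\varphi$.

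*Step 1: a pair of conflicting edges.* By Lemma 2, some setting on $V$ has irreflexive admissible graphs $E_1,E_2$ whose union $D$ is inadmissible. Let $X$ be a minimal set of nonreflexive edges such that no irreflexive admissible graph agrees with $D$ on $X$.

The set $X$ contains edges $a\in D\setminus E_2$ and $b\in D\setminus E_1$, which are necessarily distinct. By minimality, there are irreflexive admissible graphs $E^a$ and $E^b$ that, within $X$, differ from $D$ only by lacking $a$ and $b$, respectively.

Let a coalition $C$ report $E^b$ and everyone else report $E^a$. If $C\in\mathcal W_a$ and $N\setminus C\in\mathcal W_b$, the output is irreflexive and agrees with $D$ on $X$, which is impossible. The same argument applies after permuting the setting. Hence, for every coalition $C$ and every permutation $\sigma$ of $V$,
$$C\notin\mathcal W_{\sigma a}\quad\text{or}\quad N\setminus C\notin\mathcal W_{\sigma b}.\tag{$*$}$$

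*Step 2: a dictator for each world.* Fix $C$ and put $m=|V|$. Let $A$ and $A'$ be the sets of nonreflexive edges for which $C$ and $N\setminus C$, respectively, are winning. Averaging $(*)$ over $\sigma$ gives
$$|A|+|A'|\le m(m-1).$$

Let $A_x$ and $A'_x$ be their restrictions to the $m-1$ nonreflexive edges leaving $x$. By Lemma 3 with $k=2$, if one of these sets misses an edge, the other contains all the remaining edges. So if neither is full, their sizes sum to at least $2(m-2)>m-1$.

Thus $|A_x|+|A'_x|\ge m-1$, with equality only when one set is full and the other is empty. The upper bound forces equality for every $x$. Consequently, all nonreflexive edges leaving $x$ have the same family $\mathcal W_x$, and it contains exactly one of $C$ and $N\setminus C$ for every $C$.

Let $C_1,C_2\in\mathcal W_x$. The coalitions $N\setminus C_1$, $N\setminus C_2$, and $C_1\cap C_2$ cover $N$, and the first two are losing. By Lemma 3, the third is winning. Hence $\mathcal W_x$ is an ultrafilter. Since $N$ is finite, it consists of the coalitions containing some agent $i(x)$.

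*Step 3: a single dictator.* Call $Y\subseteq V$ *safe* if, in every setting on $V$, following one irreflexive admissible graph on $Y$ and another outside $Y$ always gives an admissible graph. Safe sets are closed under complements and under permutations of $V$. Mixing twice shows that they are closed under intersections.

Each set $\{x:i(x)=i\}$ is safe, because $F$ performs this mixing when agent $i$ reports the first graph and all others report the second. Suppose one of these sets is nonempty and proper. Intersecting its permuted images gives every singleton, so every set is safe. This contradicts Lemma 2 for mixing. Hence $i(x)$ does not depend on $x$. ∎

The bound on $|V|$ does not depend on $n$. At the level of worlds, its exponential growth is unavoidable.

**Example 1 (Exponentially many worlds).** For $k\ge2$, put $\theta_0=\chi_k=\top$ and
$$\theta_j=\theta_{j-1}\wedge(p_j\to\Box p_j)\wedge(\neg p_j\to\Box\neg p_j)\qquad(1\le j<k),$$
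$$\chi_j=\theta_j\wedge\Diamond p_{j+1}\wedge\Diamond\neg p_{j+1}\wedge\Box\chi_{j+1}\qquad(0\le j<k).$$
The formula $\chi_0$ is the familiar description of a binary tree. It has $O(k)$ subformulas and requires $2^k$ different colours, so every rule preserves it when $|V|<2^k$.

Let $E_1,E_2$ be two such trees sharing only their root. Following $E_1$ at the root and $E_2$ elsewhere refutes closure under mixing. Deleting all edges refutes closure under deletion. Adding to $E_2$ an edge between the root's two $E_1$-children keeps $E_2$ admissible but makes the union inadmissible. So $\chi_0$ forces dictatorship on large sets of worlds.

### 3.3 A Characterisation of the Neutral Rules

A family $\mathcal W$ of coalitions with $N\in\mathcal W$ and $\emptyset\notin\mathcal W$ defines a neutral Arrovian rule on every $V$. We say that $\mathcal W$ preserves $\varphi$ if all these rules do. We do not assume monotonicity. An agent is a *nominator* if every coalition containing her is winning.

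For a formula equivalent to a $\Box$-formula, let its *width* be the largest number of edges in an inclusion-minimal inadmissible graph, over all settings. If there is no such graph, the width is $0$. The width is finite, because boundedly many edges suffice to witness the failure of a $\Box$-formula.

**Theorem 5.** *The families $\mathcal W$ that preserve $\varphi$ are given by the first applicable case below.*

1. *If $\varphi$ is equivalent to a $\Box$-formula and has width $\kappa$, they are those in which any $\kappa$ winning coalitions, not necessarily distinct, have a common member.*
2. *If $\varphi$ is equivalent to a simple $\cup$-formula, they are those with a nominator.*
3. *If $\varphi$ is equivalent to a $\cup$-formula, they are those returning the union of the graphs of a fixed nonempty coalition.*
4. *Otherwise, they are the dictatorships.*

*Proof.* Case 1 is the argument of Nakamura (1979) and Nehring and Puppe (2007). An inadmissible output contains an inadmissible graph with at most $\kappa$ edges. If their supporting coalitions have a common member, her graph is inadmissible too.

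Conversely, suppose winning coalitions $C_1,\dots,C_\kappa$ have empty intersection. Take a minimal inadmissible graph $\{e_1,\dots,e_\kappa\}$, and let agent $i$ report $\{e_j:i\in C_j\}$. Every report is admissible, but the output is not.

In the other cases, $\varphi$ is not closed under deletion. The listed rules preserve $\varphi$ by Lemma 1, since a rule with a nominator returns an enlargement of her graph.

Conversely, suppose $\mathcal W$ preserves $\varphi$, and let $J$ be its set of nominators. For each $i\notin J$, choose a losing coalition $L_i$ containing $i$. It is disjoint from $J$. If $J$ were empty, these coalitions would cover $N$, contrary to Lemma 3. So $J\ne\emptyset$, which settles Case 2.

Suppose next that some winning coalition $C$ is disjoint from $J$. We show that $\varphi$ is closed under enlargement. Let $E_1,E_2$ be admissible graphs on $V$, and let $E_1\subseteq D\subseteq E_1\cup E_2$. Put $I=\{0\}\cup(N\setminus J)$. On $V\times I$, give the edge from $(x,a)$ to $(y,b)$ the following supporters:
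$$\begin{cases}
N&\text{if }(x,y)\in E_1\cap E_2,\\
J&\text{if }(x,y)\in E_1\setminus E_2,\\
L_b&\text{if }(x,y)\in E_2\setminus E_1\text{ and }b\ne0,\\
C&\text{if }(x,y)\in D\setminus E_1\text{ and }b=0,\\
\emptyset&\text{otherwise.}
\end{cases}$$
Along the projection to $V$, the members of $J$ report lifts of $E_1$, the other agents report lifts of $E_2$, and the output is a lift of $D$. Hence $D$ is admissible.

In Cases 3 and 4, therefore, the winning coalitions are exactly those meeting $J$, and the rule returns $\bigcup_{i\in J}E_i$. If $|J|\ge2$, then $\varphi$ is closed under union. So $|J|=1$ in Case 4. ∎

**Corollary 6.** *If the majority rule, or the intersection over a fixed coalition of at least two agents, preserves $\varphi$ on all finite sets of worlds, then $\varphi$ is equivalent to a $\Box$-formula.*

Indeed, these rules have no nominator. Thus the result of Endriss and Grandi that oligarchies preserve $\Box$-formulas cannot be extended to any further formula for a nondictatorial oligarchy.

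### 3.4 Instances of the General Theorems

Every positive width occurs in Case 1, since $\Box^kp$ has width $k$. The other cases all occur among the six standard formulas considered by Endriss and Grandi.

**Fact 7.** *At both levels, $p\to\Diamond p$ and $\Diamond\top$ fall under Case 2, and $p\to\Box\Diamond p$ falls under Case 3. The formulas*
$$\Diamond\Diamond p\to\Diamond p,\qquad\Diamond p\to\Box\Diamond p,\qquad\Box(\Box p\to q)\vee\Box(\Box q\to p)$$
*force every Arrovian rule preserving them on a sufficiently large set of worlds to be NR-dictatorial.*

*Proof.* We write $xy$ for $(x,y)$. The first two formulas are $\Diamond$-formulas that become false when the loop of a single $p$-world is deleted.

The third is a $\cup$-formula. With $p$ true only at $x$, the graph $\{xy\}$ falsifies it at $x$ and lies between the admissible graphs $\emptyset$ and $\{xy,yx\}$. So it is closed under neither deletion nor enlargement.

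For each remaining formula, we give a graph $D$ on $V=\{x,y,z\}$ that falsifies it at $x$ and is both a union and a mix of graphs satisfying it globally. The complete graph satisfies it too, so all three closure properties fail.

- Let $p$ hold only at $z$. Then $D=\{xy,yz\}$ is both the union and a mix of $\{xy\}$ and $\{yz\}$.
- Let $p$ hold only at $z$. Then $D=\{xy\}\cup\{xz,zz\}$ is a mix of $D\cup\{yz\}$ and $\emptyset$.
- Let $p$ hold only at $y$ and $q$ only at $z$. Then $D=\{xy,yy\}\cup\{xz,zz\}$ is a mix of $V\times\{y,z\}$ and $\{yy,zz\}$. ∎

The transitivity formula thus permits every oligarchy at the level of frames, but no nondictatorial one at the other two levels.

**Example 2 (Argumentation).** Endriss and Grandi describe complete labellings by the constraints $\mathtt{in}\leftrightarrow\Box\mathtt{out}$ and $\mathtt{out}\leftrightarrow\Diamond\mathtt{in}$, together with a propositional condition. For this conjunction, their results offer only rules that copy an input graph. It is a simple $\cup$-formula and is not closed under deletion. So the neutral Arrovian rules that preserve it on all sets of arguments are exactly those with a nominator.

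## 4 Impossibility Results under Weak Independence

One might suspect that these limits are due to IIE. We now show that they persist under a much weaker axiom. **Throughout this section, we work at the level of worlds, and all input and output graphs are serial.** Axioms, preservation, and equivalence are restricted accordingly. When graphs represent beliefs, seriality says that beliefs are consistent.

### 4.1 An Axiom and Three Aggregation Rules

**Definition 3.** A rule $F$ is **independent of unreachable worlds** (IUW) if $F(\mathbf E)(x)=F(\mathbf E')(x)$ whenever $E_i(y)=E'_i(y)$ for all agents $i$ and all worlds $y$ reachable from $x$ in $\bigcup_iE_i$, including $x$ itself. A rule is **regular** if it is anonymous, unanimous, grounded, and IUW.

IUW is implied by Endriss and Grandi's *independence of irrelevant sources*, which lets the decision at $x$ depend only on $E_1(x),\dots,E_n(x)$. All their successor-approval rules therefore satisfy it. We assume no symmetry between worlds.

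Fix linear orders on $V$ and on its subsets. The following rules are regular:

- The *union rule* returns $\bigcup_iE_i(x)$ at each world $x$.
- The *selection rule* returns the least of the sets $E_1(x),\dots,E_n(x)$.
- The *fallback rule* returns $\bigcap_iE_i(x)$ if this is nonempty, and otherwise just the least world in $\bigcup_iE_i(x)$.

### 4.2 Trees and Gadgets

Fix $n$ and a formula $\varphi$ of depth $d\ge1$. Call $\varphi$ *attainable* if regular rules preserve it on arbitrarily large sets of worlds, and suppose that it is. Each construction below uses a number of worlds bounded independently of the rule. We may therefore take a regular rule $F$ preserving $\varphi$ on a set $V$ with enough room.

A *tree* is a finite coloured rooted tree with all leaves at depth $d$, made serial by loops at the leaves. It is *good* if its root satisfies $\varphi$. The *type* of a node at depth $j$ is its $(d{-}j)$-type. Given a tree $T$ with a marked node, let $T[s]$ result from replacing the subtree there by one of type $s$. Whether $T[s]$ is good does not depend on the subtree chosen.

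A *gadget* is a serial profile on a subset of $V$, with a distinguished world called its *top*. To apply $F$, extend it to $V$ by loops. By IUW, any other extension gives the same output on the gadget, and by groundedness that output stays inside the gadget. Neither recolouring the gadget nor permuting its agents changes this output. Separate gadgets will always occupy disjoint sets of worlds.

**Lemma 8 (Substitution Lemma).** *Let the marked node of $T$ have height $k$. Suppose the top of a coloured gadget has $k$-type $s_i$ for agent $i$, and $k$-type $t$ in the output. If all the $T[s_i]$ are good, then so is $T[t]$.*

*Proof.* Off the path to the marked node, retain only one child of each type. This bounds the size of $T$ outside the marked subtree in terms of $\varphi$ and $\Phi$. Place this part on unused worlds, with the top of the gadget replacing the marked node. Let all agents report its edges, and loops at all remaining worlds.

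The reports satisfy $\varphi$ at the root. Unanimity and groundedness leave all successor sets outside the gadget unchanged, so the output gives the root the same type as in $T[t]$. ∎

Let $K$ bound the number of $k$-types for all $k\le d$. We use three kinds of gadget.

- A *blank* is a complete $K$-ary tree of height $d$, with loops at its leaves, reported by all agents. By colouring it, we can give its top any serial $k$-type with $k\le d$, for all agents and in the output.
- The *fork* over gadgets $\Gamma_1,\dots,\Gamma_n$, with tops $u_1,\dots,u_n$, has a new top to which agent $i$ gives the single successor $u_i$.
- The *fan* over these gadgets is the fork, except that all agents also give the new top $K$ common successors, each the top of a blank.

Call $\varphi$ *prunable* if a good tree stays good whenever we remove a subtree whose root has a sibling.

**Lemma 9 (Fallback Lemma).** *If $\varphi$ is attainable and prunable, then it is equivalent to a $\Box$-formula, and the fallback rule preserves it on every set of worlds.*

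*Proof.* For serial graphs $D\subseteq E$, the $d$-unravelling in $D$ results from that in $E$ by repeated pruning. So $\varphi$ is closed under deletion. By Lemma 1, we may assume it is a $\Box$-formula of depth at most $d$.

Let $\mathbf E$ be a profile on any coloured set $U$, and let $D$ be its output under the fallback rule. For $x\in U$ and $k\le d$, we construct a coloured gadget for $F$, with top $u$, such that:

1. $u\preceq_kx$, comparing agent $i$'s graph in the gadget with $E_i$, for every $i$; and
2. $x\preceq_ku$, comparing $D$ with the output of $F$.

The union of the agents' graphs will be a tree with all leaves at depth $k$ and loops at the leaves. The construction works inside any sufficiently large subset of $V$. For $k=0$, take a single world of colour $c(x)$ with a loop.

Let $k\ge1$. If $\bigcap_iE_i(x)\ne\emptyset$, take a new top of colour $c(x)$. Let all agents connect it to gadgets for $(y,k-1)$, one for each $y\in D(x)$. Both conditions follow by induction.

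Otherwise, $D(x)=\{y\}$ with $y\in E_j(x)$ for some $j$. Take $n$ gadgets $\Gamma_1,\dots,\Gamma_n$ for $(y,k-1)$. Let $\tau_i$ exchange agents $i$ and $j$, with $\tau_j$ the identity. Form the fork over $\tau_1\Gamma_1,\dots,\tau_n\Gamma_n$, and give its top colour $c(x)$.

Since the output is serial, it contains the edge to the top of some $\tau_l\Gamma_l$. Apply $\tau_l$ to the whole fork. The output is unchanged, and agent $j$ now points to the original gadget $\Gamma_l$. This gives (2), as well as (1) for agent $j$.

Every other agent $i$ points to a separate subgadget. Choose an $E_i$-walk $x,x_1,\dots,x_k$, and recolour that subgadget so that its nodes at distance $a$ from $u$ have colour $c(x_a)$. This gives (1) for $i$ and does not affect $\Gamma_l$.

Finally, take $k=d$ and suppose all the $E_i$ satisfy $\varphi$ at $x$. By (1), all reports in the gadget satisfy it at $u$. So does the output of $F$. By (2), $D$ satisfies it at $x$. ∎

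**Lemma 10 (Grafting Lemma).** *If $\varphi$ is attainable and not prunable, then it is equivalent to a $\cup$-formula or to a flat formula.*

*Proof.* Call a gadget *$i$-flexible* if, for every serial $k$-type with $k\le d$, some colouring gives its top that type for agent $i$. Blanks, and fans over blanks, are $i$-flexible for every $i$.

*Step 1.* Suppose each $\Gamma_i$ is $i$-flexible. We claim that in any fork or fan over $\Gamma_1,\dots,\Gamma_n$, the output contains an edge from the top to some $u_i$.

For a fork, this follows from seriality. Suppose it fails for a fan. Then the top keeps exactly its $K$ common successors. Consider any pruning step, changing a node's type from $(\gamma,S\cup\{s\})$ to $(\gamma,S)$, where $S\ne\emptyset$. Give the top colour $\gamma$, let the common successors realise exactly the types in $S$, and give each $u_i$ type $s$ for agent $i$. By Lemma 8, this step preserves goodness. Hence $\varphi$ is prunable, a contradiction.

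*Step 2.* Suppose each $\Gamma_i$ is $i$-flexible and can be coloured so that its top has type $s$ for agent $i$ and type $t$ in the output. We claim that replacing $s$ by $t$ at a nonroot node preserves goodness. Note that nothing is required of the other agents' types in $\Gamma_i$.

Let the node's parent have colour $\gamma$, and let $S$ be the set of types of its other children. If $S$ is empty, take the fork over the $\Gamma_i$. Otherwise, take the fan and let its common successors realise exactly $S$. Give the top colour $\gamma$. It has type $(\gamma,S\cup\{s\})$ for every agent. By Step 1, it has type $(\gamma,S\cup\{t\})$ in the output. Apply Lemma 8 at the parent.

*Step 3.* We show that goodness is preserved by *grafting*, which changes the type of a nonroot node from $(\gamma,S)$ to $(\gamma,S\cup\{s\})$, for an arbitrary serial type $s$ of the appropriate depth.

For each $i$, let $\Gamma_i$ be a fan over $n$ blanks. By Step 1, its top keeps the private successor of some agent. After permuting the agents within $\Gamma_i$, we may assume that this agent is not $i$.

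Give that successor type $s$. Let the common successors realise exactly $S$, and give the other private successors types in $S$. With colour $\gamma$, the top has type $(\gamma,S)$ for agent $i$ and type $(\gamma,S\cup\{s\})$ in the output. Apply Step 2.

*Step 4.* Take $n$ gadgets $\Delta_1,\dots,\Delta_n$ of the following form. Agent $j$ gives the top a set $B_j$ of $2K$ successors, all tops of blanks, and the sets $B_j$ are pairwise disjoint. These gadgets are flexible for every agent. In a given gadget, let $Q\ne\emptyset$ be the successor set of the top in the output. There are two cases.

*Case A: in some gadget, $|Q\cap B_j|\ge K$ for every $j$.* Let $(\gamma,S)$ and $(\gamma,S')$ be root types of good trees. Colour the blanks so that both $B_1$ and $Q\cap B_1$ realise exactly $S$. For every $j\ne1$, do the same with $S'$. Lemma 8, applied at the root, shows that $(\gamma,S\cup S')$ is the root type of a good tree.

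Now let $E_1,E_2$ satisfy $\varphi$ at $r$, and put $D=E_1\cup E_2$. Let $T_i$ be the part of the $d$-unravelling of $r$ in $D$ consisting of the root and the walks whose first edge is in $E_i$. It results from the unravelling in $E_i$ by grafting, so it is good. Merging the roots of $T_1$ and $T_2$ shows that $D$ satisfies $\varphi$ at $r$. By Lemma 1, $\varphi$ is equivalent to a $\cup$-formula.

*Case B: in every gadget, $|B_j\setminus Q|>K$ for some $j$.* Permute the agents so that this holds for $j=i$ in $\Delta_i$. Given a type $(\gamma,S)$ and $s\in S$, let $B_i\setminus Q$ realise exactly $S$, and give all other blanks type $s$. With colour $\gamma$, the top has type $(\gamma,S)$ for agent $i$ and type $(\gamma,\{s\})$ in the output. By Step 2, we may discard all children but one at any nonroot node without losing goodness.

We can now turn a child of the root into any other tree of the same height and root colour. If it is not a leaf, we graft one desired child, discard the others, and graft the remaining desired children. Goodness therefore depends only on the $1$-type of the root, so $\varphi$ is equivalent to a flat formula. ∎

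### 4.3 A General Impossibility Theorem

**Theorem 11 (Three-Rule Theorem).** *For serial graphs and at the level of worlds, exactly one of the following holds for each $n\ge2$ and each formula $\varphi$:*

1. *One of the union, selection, and fallback rules preserves $\varphi$ on every set of worlds.*
2. *On every sufficiently large set of worlds, no anonymous, unanimous, grounded, and IUW rule preserves $\varphi$.*

*In the first case, $\varphi$ is equivalent on serial models to a $\Box$-formula, a $\cup$-formula, or a flat formula.*

*Proof.* The three rules are regular, so the alternatives exclude each other. Propositional formulas satisfy the first. For any other formula, failure of the second means that it is attainable. If it is prunable, apply Lemma 9. Otherwise, by Lemma 10, it is equivalent to a $\cup$-formula, which the union rule preserves, or to a flat formula, which the selection rule preserves. ∎

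**Example 3 (Two impossible constraints).** Let agent $i$ give $r$ the single successor $u_i$. At each $u_i$, let the agents report pairwise distinct single successors, all of them new worlds with loops. The selection and fallback rules each choose one of these, regardless of who reports it. For either rule, arrange that agent $i$ does not report the one chosen at $u_i$. Make $p$ true only at agent $i$'s successor of $u_i$, for each $i$.

All agents satisfy $\Box\Box p$, $\Diamond\Box p$, and $\Diamond\Diamond p$ at $r$. The selection and fallback rules falsify all three, and the union rule falsifies the first two. Hence, on large sets of worlds, no regular rule preserves $\Box\Box p$ or $\Diamond\Box p$. In particular, not every $\Box$-formula is attainable when the output must be serial.

**Example 4 (All three rules are needed).** By Example 3, the union rule is the only one of the three to preserve $\Diamond\Diamond p$.

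Only the selection rule preserves $\Diamond p\wedge\Diamond\neg p\wedge(\Box q\vee\Box\neg q)$. The other two fail when one agent sees only $q$-worlds and another only $\neg q$-worlds.

The fallback rule preserves $\Box(\Box p\vee\Box\neg p)$, since at each world it returns a singleton or a subset of every report. The other two fail on a variant of Example 3. At $u_i$, let agent $i$ report the later of two disjoint pairs of worlds, both satisfying $p$. Let the others report the earlier pair, in which just one world satisfies $p$.

Anonymity, IUW, and seriality of the output are all needed in Theorem 11. Without anonymity, a dictatorship preserves every formula. Without IUW, so does the rule returning the least input graph in a fixed order. Without seriality of the output, consider the rule that returns $\bigcup_iE_i(x)$ when $\bigcap_iE_i(x)\ne\emptyset$, and the empty set otherwise. On serial inputs, it preserves
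$$(\Box p\vee\Box\neg p)\wedge\Box(\Box\bot\vee\Diamond q).$$
On serial graphs, the first conjunct prevents closure under union, and the second prevents closure under deletion and mixing.

## 5 Conclusion

We have determined how far the modal possibility results of Endriss and Grandi can be extended within two classes of rules. For Arrovian rules on large sets of worlds, the $\Box$-formulas, $\cup$-formulas, and flat formulas are, up to equivalence, the only constraints that avoid dictatorship on nonreflexive edges. For anonymous, unanimous, and grounded rules on large serial frames, at the level of worlds, access to the entire reachable profile preserves no more formulas than three rules that look at one world at a time.

Our constructions rely on lifts, which preserve truth at worlds and in models but not validity on frames. They therefore do not address frame collective rationality. We also leave open whether the Three-Rule Theorem holds at the level of models, and whether a longer finite list of rules is universal when worlds may lack successors.
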